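# Low-range unobserved causes from low dimension: the log-rank problem below the square root

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a small dimension $r$ of the span of the conditionals $P(Y|x)$ forces the existence of a low-range variable $Z$ that renders $X$ and $Y$ independent. If all dependence between $X$ and $Y$ comes from excluded pairs of values, this is the log-rank problem of communication complexity. The best previous bound on $\log|\mathcal Z|$ is $O(\sqrt r)$. We prove the bound $O(r^{1/2-c})$ for an absolute constant $c>0$. More strongly, every $0/1$ matrix of rank $r$ has deterministic communication complexity $O(r^{1/2-c})$.

## 1 Introduction

If an unobserved variable $Z$ with $k$ values screens off $X$ from $Y$, the conditionals $P(Y|x)$ span a space of dimension at most $k$. Janzing et al. [2012] therefore regard a low dimension as evidence against a direct causal link, with a low-range $Z$ as the simplest explanation. They also observe that the dimension can be smaller than the range that $Z$ needs. How much smaller can it be?

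For arbitrary probabilities there is no bound. Dimension three is compatible with an arbitrarily large minimal range [Fiorini et al., 2012], and Kwan et al. [2020] give almost maximal gaps. The question is different when the dependence is caused only by zeros of $P(X,Y)$, as for conditionals that are uniform on their supports. The dimension is then the rank $r$ of a $0/1$ matrix. The assertion that $(\log r)^{O(1)}$ bits always suffice for $Z$ is equivalent to the log-rank conjecture of Lovász and Saks [1988]; see Lovász [1990].

The conjecture states that the deterministic communication complexity of a $0/1$ matrix is polylogarithmic in its rank. There are matrices for which it is almost quadratic in $\log r$ [Göös et al., 2018]. Lovett [2016] proved the upper bound $O(\sqrt r\log r)$ by a discrepancy argument, and Sudakov and Tomon [2023] removed the logarithm. To our knowledge, the exponent $1/2$ has not been improved since.

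We lower this exponent. First we reweight rows and columns until no further conditioning on substantially fewer than $\sqrt r$ bits can remove much of their variance. The identity $M(x,y)^2=M(x,y)$ then places the rows on a variety cut out by many quadratic equations. Boundedness of the entries limits the curvature of this variety. As a result, few bits approximately determine the tangent space at a row, and few more determine a substantial part of the row itself. This contradicts the choice of the weights unless the reweighted matrix is almost zero.

Section 2 states the results and Section 3 constructs the weights. Section 4 exploits boundedness, and Section 5 sets up the quadratic equations. Section 6 bounds the size of their solution set and completes the proof. Section 7 discusses what remains open.

## 2 From low dimension to low range: constant rectangles

Let $X,Y$ have finite ranges $\mathcal X,\mathcal Y$ and positive marginals. We write $D(P(Y|X))$ for the dimension of the span of all $P(Y|x)$. A *rectangle* is a product of a subset of $\mathcal X$ and a subset of $\mathcal Y$. Ranks are taken over $\mathbb R$.

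**Definition 1 (quasi-independence)**
*$P(X,Y)$ is quasi-independent if $p(x,y)=f(x)g(y)M(x,y)$ for positive functions $f,g$ and a $0/1$ matrix $M$.*

In this case $D(P(Y|X))=\operatorname{rank}M$.

**Theorem 1 (large constant rectangles)**
*There are absolute constants $c,C>0$ such that every $0/1$ matrix of rank $r\ge1$ is constant on a rectangle that contains at least the fraction $\exp(-Cr^{1/2-c})$ of its entries.*

Sections 3 to 6 prove this theorem. We first draw its consequences.

**Theorem 2 (communication complexity)**
*There is an absolute constant $c>0$ such that every $0/1$ matrix of rank $r\ge1$ has deterministic communication complexity $O(r^{1/2-c})$.*

Proof: Suppose that all $0/1$ matrices of rank at most $r$ have constant rectangles of density at least $2^{-k}$. Then they have protocols of cost $O(k\log r+\log^2r)$ for $r\ge 2$ [Nisan and Wigderson, 1995]; see also Lovett [2016]. Apply Theorem 1 and decrease $c$ to absorb the logarithm. $\square$

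**Corollary 1 (low dimension implies low range)**
*If $P(X,Y)$ is quasi-independent and $r=D(P(Y|X))$, there is a variable $Z$ with $X\perp\!\!\!\perp Y\,|\,Z$ and $\log|\mathcal Z|=O(r^{1/2-c})$.*

Proof: Let $Z$ be the transcript of the protocol for $M$ on input $(X,Y)$. Each value of positive probability corresponds to a rectangle on which $M=1$, and there $p(x,y)=f(x)g(y)$. $\square$

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. Projections are orthogonal. The variance of a random vector is the trace of its covariance. We use three known facts, in which $g$ is a standard Gaussian vector and $C$ is an absolute constant.

* **(F1)** If a finite set $\mathcal V$ of vectors satisfies $\mathbb E\max_{v\in\mathcal V}|\langle g,v\rangle|\le W$, it is covered by $\exp(CW^2/\rho^2)$ balls of radius $\rho$ with centres in $\mathcal V$ (Sudakov minoration, see Ledoux and Talagrand [1991]).
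* **(F2)** If a finite set $\mathcal V$ of symmetric matrices satisfies $\mathbb E\max_{Q\in\mathcal V}|g^TQg|\le W$, it is covered by $\exp(CW^4/\rho^4)$ Hilbert–Schmidt balls of radius $\rho$ [Talagrand, 1992].
* **(F3)** If $n_1\times n_2$ matrices $L_i$ satisfy $\|\sum L_iL_i^T\|\le v$ and $\|\sum L_i^TL_i\|\le v$, then $\mathbb E\|\sum g_iL_i\|\le\sqrt{2v\log(n_1+n_2)}$ [Tropp, 2015, Theorem 4.1.1].

## 3 Reweighting rows and columns: stable pairs

Let $M$ have rank at most $r$. It has at most $2^r$ distinct rows and at most $2^r$ distinct columns, so we may assume that $r$ is large. Passing to $1-M$ raises the rank by at most one, so we may also assume that at most half of the entries are ones.

Choose a basis among the columns that has maximal volume. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$. Hence
$$M(x,y)=\langle a_0(x),b_0(y)\rangle\quad\text{with}\quad a_0(x),b_0(y)\in[-1,1]^r .$$
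Put $\epsilon=r^{-10}$ and $R=240\,r\log r$. For distributions $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$ define
$$p(\mu,\nu)=\mathbb E_{\mu\times\nu}M,\qquad C_\mu=\operatorname{Cov}_\mu(a_0)+\epsilon I,\qquad C_\nu=\operatorname{Cov}_\nu(b_0)+\epsilon I .$$

**Definition 2 (stable pair)**
*Let $T>0$ and let $\mu_0,\nu_0$ be uniform. A pair $(\mu,\nu)$ is $T$-stable if it minimizes*
$$\Phi(\mu,\nu)=\frac{\mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\nu\|\nu_0)}{T}+\log\big(p(\mu,\nu)+\epsilon\big)+\frac{\log\det C_\mu+\log\det C_\nu}{R}.$$

A minimizer exists by compactness. It has full support, because relative entropy has infinite slope at the boundary and the other terms are smooth. Fix one, and write $p=p(\mu,\nu)$ and $q=p+\epsilon$. The last term of $\Phi$ varies by at most $0.1$, so comparison with $(\mu_0,\nu_0)$ gives
$$p\le0.6,\qquad \mathrm{KL}(\mu\|\mu_0)+\mathrm{KL}(\nu\|\nu_0)\le10\,T\log r.\tag{1}$$

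Expectations refer to $\mu\times\nu$ unless indicated otherwise. Decompose
$$M(x,y)=p+\alpha(x)+\beta(y)+M^\circ(x,y),$$
where $\alpha$, $\beta$ and all rows and columns of $M^\circ$ have mean zero. Let $a=C_\mu^{-1/2}(a_0-\mathbb Ea_0)$ and $b=C_\nu^{-1/2}(b_0-\mathbb Eb_0)$. For another distribution $\mu'$, let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of
$$C_\mu^{-1/2}C_{\mu'}C_\mu^{-1/2}=I+\operatorname{Cov}_{\mu'}(a)-\operatorname{Cov}_\mu(a),\tag{2}$$
and set $\Delta(\mu')=\sum_i(\lambda_i-1-\log\lambda_i)+|\mathbb E_{\mu'}a|^2\ge0$. Define $\Delta(\nu')$ in the same way.

**Lemma 1 (stability)**
*For all $\mu',\nu'$,*
$$\frac{\Delta(\mu')+\Delta(\nu')}{R}\le\frac{\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)}{T}+\frac{\mathbb E_{\mu'\times\nu'}M^\circ}{q}.\tag{3}$$
*Moreover, $\mathbb E\alpha^2$ and $\mathbb E\beta^2$ are at most $q^2/T$, and the operator $L^2(\nu)\to L^2(\mu)$ with kernel $M^\circ$ has norm at most $q/T$.*

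Proof: The derivative of $\Phi$ at $(\mu,\nu)$ in the direction $(\mu'-\mu,\nu'-\nu)$ vanishes. We subtract it from $\Phi(\mu',\nu')-\Phi(\mu,\nu)\ge0$, term by term. The derivative of $\log\det C_\mu$ is $\sum_i(\lambda_i-1)+|\mathbb E_{\mu'}a|^2$. With $h=\mathbb E_{\mu'}\alpha+\mathbb E_{\nu'}\beta$ we obtain
$$\frac{\Delta(\mu')+\Delta(\nu')}{R}\le\frac{\mathrm{KL}(\mu'\|\mu)+\mathrm{KL}(\nu'\|\nu)}{T}+\log\Big(1+\frac{h+\mathbb E_{\mu'\times\nu'}M^\circ}{q}\Big)-\frac hq .$$
This implies (3).

Now take $\mu'=(1+t\alpha)\mu$ and $\nu'=\nu$. The terms of order $t^2$ give $\mathbb E\alpha^2\le q^2/T$, and $\beta$ is treated symmetrically. Finally, take $\mu'=(1+tf)\mu$ and $\nu'=(1-tg)\nu$ in (3), with $f,g$ centred and of unit variance. Letting $t\to0$ gives $\mathbb E[fM^\circ g]\le q/T$. $\square$

The next step is the argument of Gavinsky and Lovett [2014].

**Lemma 2 (the sparse case)**
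*If $p<\epsilon$, then $M$ vanishes on a rectangle of density at least $\frac1{16}\exp(-20\,T\log r)$.*

Proof: The rows with $\nu$-mean at most $2\epsilon$ have $\mu$-measure at least $1/2$. Choose a basis among them. The columns on which all basis rows vanish have $\nu$-measure at least $1-2\epsilon r\ge1/2$, and $M$ is zero on the resulting rectangle. A set of $\mu$-measure at least $1/2$ has $\mu_0$-measure at least $\frac14\exp(-2\,\mathrm{KL}(\mu\|\mu_0))$, by data processing. The same holds for $\nu$, and (1) gives the claim. $\square$

Theorem 1 therefore follows from the next statement, after decreasing $c$.

**Theorem 3 (stable pairs are sparse)**
*There is $c>0$ such that, for all large $r$ and $T=r^{1/2-c}$, every $T$-stable pair has $p<\epsilon$.*

Suppose that Theorem 3 is false. Then there is a sequence of matrices and stable pairs with
$$r\to\infty,\qquad T=r^{1/2-o(1)},\qquad p\ge\epsilon .$$
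**We work with this sequence until the contradiction at the end of Section 6.** We write $U\lesssim V$ for $U\le r^{o(1)}V$, also in the semidefinite order. The factor $r^{o(1)}$ depends only on $r$ and $T$. Define
$$u(x)=a(x)/\sqrt r,\qquad w(y)=\sqrt r\,C_\mu^{1/2}\big(b_0(y)-\mathbb Eb_0\big),\qquad\Gamma=\operatorname{Cov}(w).$$
Both vectors are centred, and $\langle u,w\rangle=M^\circ\in[-2,2]$. We call the vectors $u(x)$ rows.

**Lemma 3 (properties of stable pairs)**

*(a) $|u|\le2r^5$, $|w|^2\le5r$, $\operatorname{Cov}(u)\preceq I/r$, $\Gamma\lesssim I$ and $\operatorname{tr}\big((I/r-\operatorname{Cov}u)\Gamma\big)\le r^{-9}$.*

*(b) $\sigma^2:=\mathbb E(M^\circ)^2\gtrsim1$.*

*(c) Independent copies $w,w'$ satisfy $|\langle w,w'\rangle|\lesssim\sqrt r$ with probability at least $1-r^{-10}$.*

*(d) Every matrix $Q$ satisfies $\operatorname{Var}(u^TQu)\lesssim r^{-3/2}\|Q\|_2^2$ and $\operatorname{Var}(w^TQw)\lesssim r^{1/2}\|Q\|_2^2$.*

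*(e) If $\mu(\mathcal X')\ge e^{-k}$ and $\Lambda$ is linear with $\|\Lambda\|\lesssim1$, then*
$$\mathbb E|\Lambda u|^2-\operatorname{Var}(\Lambda u\,|\,x\in\mathcal X')\lesssim(k/\sqrt r)^{1/2}.$$

*(f) If $\Lambda$ has rank at most $d$, then $\mathbb E_{\nu'}|\Lambda w|^2\lesssim\|\Lambda\|^2\big(d+\sqrt r\,\mathrm{KL}(\nu'\|\nu)\big)$ for all $\nu'$.*

Proof: (a) The bounds on $u$ follow from the definition of $a$. The trace equals $\epsilon\operatorname{tr}\operatorname{Cov}(b_0)$. With $\gamma(y,y')=\mathbb E_x[M^\circ(x,y)M^\circ(x,y')]$ we have
$$|\langle w(y),w(y')\rangle-r\gamma(y,y')|\le4\epsilon r^2,\tag{4}$$
which bounds $|w|$. Lemma 1 gives $\|C_\mu^{1/2}C_\nu^{1/2}\|^2\le q^2/T^2+3\epsilon r\lesssim1/r$. Thus $w$ is the image of $b$ under a linear map of norm $\lesssim1$, and so $\Gamma\lesssim I$.

(b) Since $q\le2p$ and $p\le0.6$, we have $\sigma^2=p(1-p)-\mathbb E\alpha^2-\mathbb E\beta^2\ge p/4$. Since $M^\circ$ has rank at most $r$, we also have $\sigma^2\le rq^2/T^2$. Hence $p\ge T^2/(16r)\gtrsim1$.

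(c) Fix $y'$ and use $\mu'=(1\pm\frac12M^\circ(\cdot,y'))\mu$ in (3). For both signs and all $\nu'$, this gives
$$\mp\frac T{2q}\,\mathbb E_{\nu'}\gamma(\cdot,y')-\mathrm{KL}(\nu'\|\nu)\le1 .$$
Maximizing over $\nu'$ yields $\mathbb E_y\exp\big(\mp T\gamma(y,y')/(2q)\big)\le e$. Now apply Markov's inequality and (4).

For the remaining parts, note that (3) with $\nu'=\nu$ gives
$$\Delta(\mu')\lesssim\sqrt r\;\mathrm{KL}(\mu'\|\mu),\tag{5}$$
and likewise for $\nu'$.

(d) Let $f=a^TQa-\mathbb E\,a^TQa$ and $\mu'=(1+tf)\mu$. The terms of order $t^2$ in (5) give $\|\mathbb E[faa^T]\|_2^2\lesssim\sqrt r\,\mathbb Ef^2$. As $\mathbb Ef^2=\langle Q,\mathbb E[faa^T]\rangle$, we get $\mathbb Ef^2\lesssim\sqrt r\|Q\|_2^2$. The same holds for $b$, and hence for $w$.

(e) Let $\mu'$ be the conditional distribution. For $\lambda\le1$ we have $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$, so $\sum_i(1-\lambda_i)_+\le\sqrt{2r\Delta(\mu')}$. Combine this with (2) and (5).

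(f) We have $\lambda\le2+2(\lambda-1-\log\lambda)$ for all $\lambda>0$. Hence $\mathbb E_{\nu'}\,b^TQb\le2d+2\Delta(\nu')$ whenever $0\preceq Q\preceq I$ has rank at most $d$. Apply (5). $\square$

## 4 Using boundedness: small third moments

The first lemma says that a column cannot be close to a quadratic function of a Gaussian vector. Its polynomial estimate comes from the standard proof that $K$-convexity constants grow at most logarithmically with the dimension [Pisier, 1989].

**Lemma 4 (no large Gaussian chaos)**
*Let $y\sim\nu$ be coupled with a standard Gaussian vector $G$, and let $|m(y)|\le2$. For large $r$, the linear map*
$$\Lambda f=\mathbb E\big[m\,\langle f,w\rangle\,(GG^T-I)\big],\qquad f\in\mathbb R^r,$$
*satisfies $\|\Lambda\|_2\le r^{0.45}$.*

Proof: Let $h(G)=\mathbb E[mw\,|\,G]$. Among the vectors $\pm u(x)$, let $f(G)$ maximize $\langle\Lambda f,GG^T-I\rangle$. Let $G'$ be a standard Gaussian vector with correlation $\rho$ to $G$, and put
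$$\varphi(\rho)=\mathbb E\langle f(G'),h(G)\rangle=\sum_{j\ge0}c_j\rho^j .$$
Here $c_j$ is the inner product of the degree-$j$ Hermite components of $f$ and $h$. We have $|\varphi|\le4$ and $\sum_j|c_j|\le r^7$.

The truncation of $\varphi$ at degree $\lceil7\log_2r\rceil$ is therefore bounded by $5$ on $[-\frac12,\frac12]$. Markov's inequality for derivatives of polynomials gives
$$\mathbb E\max_x|\langle\Lambda u(x),GG^T-I\rangle|=2c_2=O(\log^4r).$$
Evaluate this quadratic form at $(G_1\pm G_2)/\sqrt2$, for independent standard Gaussians $G_1,G_2$, and subtract. This gives $\mathbb E\max_x|G_1^T(\Lambda u(x))G_2|\lesssim1$. By (F2), applied to symmetric block matrices, the matrices $\Lambda u(x)$ are covered by $e^k$ balls of radius $\delta/2$ with $k\lesssim\delta^{-4}$.

Suppose that $\|\Lambda\|_2>r^{0.45}$, and take $\delta=r^{-0.05}$. Bessel's inequality gives $\Lambda^T\Lambda\preceq8\Gamma$. By Lemma 3(a), $\|\Lambda\|\lesssim1$ and $\mathbb E|\Lambda u|^2\ge\delta^2-8r^{-9}$. One of the balls has $\mu$-measure at least $e^{-k}$, and on it $\Lambda u$ has variance at most $\delta^2/4$. Lemma 3(e) now gives $r^{-0.1}\lesssim r^{-0.15}$, which is false. $\square$

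We apply this to a coupling obtained from stochastic localization [Eldan, 2013]. We identify $\mathbb R^r\otimes\mathbb R^r$ with the $r\times r$ matrices.

**Lemma 5 (third moments on small subspaces)**
*Let $|m(y)|\le2$, let $P$ be a projection of rank at most $r^{0.501}$, and let $\Theta:\mathbb R^r\to\mathbb R^r\otimes\mathbb R^r$ satisfy $\|\Theta\|\le1$. Then*
$$\big|\mathbb E[m\,\langle\Theta w,Pw\otimes Pw\rangle]\big|\lesssim r^{0.994}.$$

Proof: We may assume that the values of $\Theta$ are symmetric matrices supported on the range of $P$. Write $\tau(f,g)=m\langle\Theta w,f\otimes g\rangle$, a symmetric bilinear form that depends on $y$. By Lemma 3(a) and (d), every projection $P$ of rank at most $d$, with $d\ge\sqrt r$, satisfies
$$\mathbb E|Pw|^4\lesssim d^2.\tag{6}$$

Put $\ell=r^{0.508}$. Let $z=Pw$ if $|Pw|^2\le\ell$, and $z=0$ otherwise. By (6), replacing $Pw$ with $z$ changes the expectation by $\lesssim\sqrt r\,r^{1.002}/\ell=r^{0.994}$. It remains to bound $\mathbb E\tau(z,z)$.

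Let $B_t$ be a Brownian motion in the range of $P$, independent of $y$. For $t\le s:=r^{-0.04}$ we observe $\xi_t=tz+B_t$. The posterior $\nu_t$ of $y$ depends on the observed path only through $\xi_t$. Its mean $\bar z_t=\mathbb E_{\nu_t}z$ has Jacobian $\operatorname{Cov}_{\nu_t}(z)$ with respect to $\xi_t$. The innovation process
$$W_t=\xi_t-\int_0^t\bar z_{t'}\,dt'$$
is a standard Brownian motion.

The capacity bound for a Gaussian channel gives $\mathbb E\,\mathrm{KL}(\nu_t\|\nu)\le s\ell/2$. Thus Lemma 3(f), applied to $\nu_t$, shows that
$$\mathbb E\big|\mathbb E_{\nu_t}[mw]\big|^2\lesssim r^{0.968}\qquad\text{and}\qquad\mathbb E|(\Theta w)\bar z_t|^2\lesssim\ell\,r^{0.968}.$$
The first bound uses rank one. The second uses that $w\mapsto(\Theta w)\bar z_t$ has rank at most $r^{0.501}$ and norm at most $\sqrt\ell$. By Cauchy–Schwarz, for $t'\le t$,
$$|\mathbb E\tau(\bar z_t,z)|,\quad|\mathbb E\tau(\bar z_{t'},\bar z_t)|,\quad|\mathbb E\langle\tau,\operatorname{Cov}_{\nu_t}z\rangle|\ \lesssim\ \ell\,r^{0.484}=r^{0.992}.\tag{7}$$

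Given $y$, we have $dW_t=(z-\bar z_t)\,dt+dB_t$. Itô's formula gives
$$\mathbb E[\tau(W_s,W_s)-s\operatorname{tr}\tau]=2\int_0^s\mathbb E\,\tau\Big(tz+B_t-\int_0^t\bar z_{t'}dt',\ z-\bar z_t\Big)dt .$$
Here $\mathbb E\tau(B_t,z)=0$, and Gaussian integration by parts gives $\mathbb E\tau(B_t,\bar z_t)=t\,\mathbb E\langle\tau,\operatorname{Cov}_{\nu_t}z\rangle$. By (7), the right-hand side differs from $s^2\,\mathbb E\tau(z,z)$ by $\lesssim s^2r^{0.992}$.

The left-hand side equals $s\langle\Theta,\Lambda\rangle$, where $\Lambda$ is the map of Lemma 4 for $G=W_s/\sqrt s$. Its absolute value is at most $s\sqrt r\,r^{0.45}=s^2r^{0.99}$. Hence $|\mathbb E\tau(z,z)|\lesssim r^{0.992}$. $\square$

## 5 Using the values zero and one: quadratic equations

Define $\mathcal W:\mathbb R^r\otimes\mathbb R^r\to L^2(\nu)$ by $\mathcal WQ=w^TQw$, and let $\mathcal G=\mathcal W\mathcal W^*$. The kernel of $\mathcal G$ is $\langle w,w'\rangle^2$, so $\|\mathcal G\|_2\lesssim r$ by Lemma 3(a) and (c).

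Because $M^2=M$, every function $M^\circ(x,\cdot)^2=\mathcal W(u\otimes u)$ lies in the span of the $2r+3$ functions $1,\beta,\beta^2,w_i,\beta w_i$. Put $\kappa=r^{0.004}$. Enlarge this span by all eigenfunctions of $\mathcal G$ with eigenvalue above $\kappa$. The resulting space has dimension $\lesssim r^2/\kappa^2$. Let $\Pi$ project onto its orthogonal complement, and set
$$A=\mathcal W^*\Pi\mathcal W,\qquad S=\mathcal W^*(I-\Pi)\mathcal W .$$
Both operators are positive semidefinite and vanish on antisymmetric tensors. By construction,
$$A(u\otimes u)=0\ \text{ for every row }u,\qquad\|A\|\le\kappa,\qquad\|A\|_2,\|S\|_2\lesssim r,\qquad\operatorname{tr}S\lesssim r^2/\kappa.\tag{8}$$

Let $A(u',u)$ be the matrix defined by $\langle f,A(u',u)g\rangle=\langle u'\otimes f,A(u\otimes g)\rangle$. We write
$$A_u=A(u,u),\qquad\bar A=\mathbb EA_u,\qquad H_u=\bar A-A_u,\qquad K_uf=A(u\otimes f),$$
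and define $S_u$ and $\bar S$ analogously. The near-kernel of $A_u$ plays the role of a tangent space at $u$, and $K_u$ describes the curvature.

For each row, $A_u+S_u=\mathbb E_y[(M^\circ)^2ww^T]\preceq4\Gamma$. Thus $A_u$, $S_u$, $\bar A$, $\bar S$ and $H_u$ all have norm $\lesssim1$. Moreover, $\operatorname{tr}\bar S\lesssim r/\kappa$.

The function $v(y)=w^T\operatorname{Cov}(u)\,w$ has mean $\sigma^2$. Therefore
$$\mathbb E\langle u,\bar Au\rangle\ge\mathbb Ev^2-\operatorname{tr}(S)/r^2\ge\sigma^4-\operatorname{tr}(S)/r^2\gtrsim1 .$$
Since $\mathbb E|u|^2\le1$, it follows that
$$\mathbb E|\bar Au|^2\gtrsim1.\tag{9}$$

**Lemma 6 (directions of small variance)**
*If $0\preceq Q\lesssim I$, then $\|A(I\otimes Q^{1/2})\|_2^2\lesssim r^{3/2}\big(1+\operatorname{tr}(Q\Gamma)\big)^{1/2}$.*

Proof: Let $\mathcal G_Q=\mathcal W(I\otimes Q)\mathcal W^*$. The left-hand side equals $\operatorname{tr}(\mathcal G_Q\Pi\mathcal G\Pi)\le\|\mathcal G_Q\|_2\|\mathcal G\|_2$. By Lemma 3(a) and (c),
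$$\|\mathcal G_Q\|_2^2=\mathbb E\langle w,w'\rangle^2\langle w,Qw'\rangle^2\lesssim1+r\operatorname{tr}(Q\Gamma Q\Gamma)\lesssim r\big(1+\operatorname{tr}(Q\Gamma)\big).\qquad\square$$

From now on, put
$$\omega=r^{-10^{-7}},\qquad\zeta=\omega^{400},$$
and let $t$ denote either $\omega^{16}$ or $\zeta$. Let $Q_t$ be the spectral projection of $\bar A$ for the interval $[0,\sqrt t\,]$.

**Lemma 7 (typical rows)**
*There is a set of rows of $\mu$-measure at least $1/2$, called typical, on which the following bounds hold for both values of $t$:*
$$|u|\lesssim1,\qquad\|H_u\|_2^2\lesssim\sqrt r,\qquad\|K_u\|_2^2\lesssim r,\tag{10}$$
$$\|H_uQ_t\|_2^2\lesssim t^{1/4}\sqrt r,\qquad\|(Q_t\otimes I)K_u\|_2^2\lesssim t^{1/4}r,\tag{11}$$
$$\|S_u-\bar S\|_2^2\lesssim\sqrt r,\qquad\|K_u\bar S^{1/2}\|_2^2\lesssim r^{0.998}.\tag{12}$$

Proof: Lemma 3(d) gives $\operatorname{Var}v\lesssim r^{-1/2}$. Since $\bar A+\bar S=\mathbb E[v\,ww^T]$,
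$$\sigma^2\operatorname{tr}(Q_t\Gamma)\le\operatorname{tr}(Q_t\bar A)+\operatorname{tr}\bar S+\mathbb E\big[|v-\sigma^2|\,|w|^2\big]\lesssim r\sqrt t+r/\kappa+r^{3/4}\lesssim r\sqrt t .$$
Lemma 6 then yields $\|A(I\otimes Q_t)\|_2^2\lesssim t^{1/4}r^2$. By symmetry, the same bound holds for $(Q_t\otimes I)A$. Lemma 6 also yields $\|A(I\otimes\bar S^{1/2})\|_2^2\lesssim r^2\kappa^{-1/2}$.

For any operator $L$ on $\mathbb R^r\otimes\mathbb R^r$, Lemma 3(a) and (d) give
$$\mathbb E\|L(u\otimes\cdot)\|_2^2\le\|L\|_2^2/r,\qquad\mathbb E\|L_u-\mathbb EL_u\|_2^2\lesssim r^{-3/2}\|L\|_2^2 .$$
So all the asserted bounds hold in expectation, and Markov's inequality completes the proof. $\square$

**Lemma 8 (small curvature)**
*For every typical row $u$ and every projection $P$ of rank at most $r^{0.5005}$,*
$$\|(P\otimes P)K_u\|_2^2\lesssim r^{0.9995}.$$

Proof: Let $\Theta=(P\otimes P)K_u$, so that $\|\Theta\|\lesssim\kappa$. Let $Uf=u\otimes f$. From $A=\mathcal W^*\mathcal W-S$ we get
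$$\|\Theta\|_2^2=\mathbb E_y\big[\langle u,w\rangle\langle\Theta w,Pw\otimes Pw\rangle\big]-\operatorname{tr}\big((P\otimes P)\,S\,U\Theta^T\big).$$
The first term is $\lesssim\kappa r^{0.994}=r^{0.998}$, by Lemma 5 with $m=\langle u,w\rangle$.

By Cauchy–Schwarz, the square of the second term is at most $\operatorname{tr}((P\otimes P)S)\cdot\operatorname{tr}(\Theta S_u\Theta^T)$. The first factor is at most $\mathbb E|Pw|^4\lesssim r^{1.001}$ by (6). By (12), the second is at most
$$\|K_u\bar S^{1/2}\|_2^2+\|\Theta^T\Theta\|_2\,\|S_u-\bar S\|_2\lesssim r^{0.998}+\kappa^2r^{3/4}\lesssim r^{0.998}.\qquad\square$$

Let $E_u$ be the spectral projection of $A_u$ for $[0,\zeta]$, and put $J_u=E_u+\zeta I$.

**Lemma 9 (tangent spaces)**
*Let $u$ be typical. For both values of $t$ there is a projection $P_t$ of rank $\lesssim\sqrt r/t^2$ with*
$$J_u+H_u^2\lesssim P_t+Q_t+tI.\tag{13}$$
*Moreover,*
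$$\|(J_u^{1/2}\otimes J_u^{1/2})K_u\|_2^2+\|(J_u^{1/2}\otimes H_u)K_u\|_2^2\lesssim\omega^{100}r.\tag{14}$$

Proof: Let $V$ be spanned by the eigenvectors of $H_u$ whose eigenvalues exceed $t$ in absolute value. By (10), $\dim V\lesssim\sqrt r/t^2$. Write $E_u=E'+E''$, where $E''$ projects onto $\operatorname{range}(E_u)\cap V^\perp$. Then $\operatorname{rank}E'\le\dim V$.

For $f$ in the range of $E''$ we have $|\bar Af|\le|H_uf|+|A_uf|\le2t|f|$. Hence $\|(I-Q_t)E''\|\le2\sqrt t$, which implies $E''\preceq2Q_t+8tI$. So (13) holds if $P_t$ projects onto $V+\operatorname{range}(E')$.

For (14), use (13) with $t=\zeta$ in both tensor factors. The term $P_t\otimes P_t$ is bounded by Lemma 8. The terms containing $Q_t$ are bounded by (11), since $K_u$ takes symmetric values. The remaining terms are bounded by (10). The total is $\lesssim r^{0.9995}+\zeta^{1/4}r+\zeta r\lesssim\omega^{100}r$. $\square$

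## 6 The size of the solution set: Gaussian width

We now bound the Gaussian width of a polynomial image of the rows by derivatives along the tangent spaces. The proof represents a polynomial by a matrix on a high symmetric tensor power. This device is familiar from Kikuchi matrices [Wein et al., 2019]. Their use for locally correctable codes by Kothari and Manohar [2024] motivated our approach.

Let $F(u_1',u_2';u_1,u_2)$ take values in a Euclidean space and be affine in each of its four arguments. Write $F(u)=F(u,u;u,u)$. For a set $\Sigma$ of arguments, take the mixed derivative in these arguments at $(u,u;u,u)$, and insert $J_u^{1/2}$ into every differentiated slot. Let $\|\partial_\Sigma F\|_u$ be the Hilbert–Schmidt norm of this tensor. For $\Sigma=\emptyset$ it is $|F(u)|$. Put $N=\lceil\omega^{50}\sqrt r\,\rceil$.

**Lemma 10 (width from tangential derivatives)**
*Let $\mathcal U$ be a set of typical rows and let $W>0$. Suppose that*
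$$N^{1-|\Sigma|}\,\|\partial_\Sigma F\|_u^2\le W$$
*for all $u\in\mathcal U$ and all $\Sigma\subseteq\{u_1,u_2\}$ or $\Sigma\subseteq\{u_1',u_2'\}$. Then $\mathbb E\max_{u\in\mathcal U}|\langle g,F(u)\rangle|\lesssim\sqrt W$.*

Proof: Let $e_u=(1,u)/|(1,u)|\in V:=\mathbb R^{r+1}$. Let $\mathcal H\subseteq V^{\otimes N}$ be spanned by the tensors $e_u^{\otimes N}$ with $u\in\mathcal U$, and let $\pi$ project onto $\mathcal H$. Symmetrizing a tensor does not change its image under $\pi$.

*Step 1: one argument.* Fix $u\in\mathcal U$, write $e=e_u$, and put $\iota(\phi)=\pi(\phi\otimes e^{\otimes(N-1)})$. We claim that every $\phi=(\phi_0,f)\in V$ satisfies
$$|\iota(\phi)|^2\lesssim\big(\phi_0+\langle f,u\rangle\big)^2+N^{-1}\langle f,J_uf\rangle.\tag{15}$$

Let $\hat f=(-\langle f,u\rangle,f)$, which is orthogonal to $e$. Then $|\phi-\hat f|=|\phi_0+\langle f,u\rangle|$, so it suffices to bound $\iota(\hat f)$. Write $f=f_1+f_2$, where $f_1=E_uf$ and $f_2=A_uh$ with $|h|\le|f|/\zeta$. Symmetrization gives
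$$|\iota(\hat f_1)|^2\le|\hat f_1|^2/N\lesssim|E_uf|^2/N .$$

For $f_2$ we use the quadratic equations. Let $Q$ be the symmetric matrix $A(u\otimes h)$, extended by zeros to $V$. By (8), $e_{u'}^TQe_{u'}=0$ for every row $u'$, and so $\pi(Q\otimes e^{\otimes(N-2)})=0$. Furthermore, $\langle f_2,u\rangle=0$ and $\hat f_2=|(1,u)|\,Qe$. Write
$$Q=e\otimes Qe+Qe\otimes e+Q'\quad\text{with}\quad Q'\in e^\perp\otimes e^\perp .$$
Then $2\iota(Qe)=-\pi(Q'\otimes e^{\otimes(N-2)})$. The symmetrization of $Q'\otimes e^{\otimes(N-2)}$ has squared norm $\|Q'\|_2^2/\binom N2$. Consequently,
$$|\iota(\hat f_2)|^2\lesssim\frac{\kappa^2|f|^2}{\zeta^2N^2}\lesssim\frac{\zeta|f|^2}{N}.$$
This proves (15).

*Step 2: matrices.* Write the coordinates of $F$ as
$$\big\langle(1,u_1')\otimes(1,u_2'),\ F_i\big((1,u_1)\otimes(1,u_2)\big)\big\rangle$$
with operators $F_i$ on $V\otimes V$. Define
$$L_i:\ \mathcal H\otimes\mathcal H\otimes V^{\otimes(N-1)}\otimes V^{\otimes(N-1)}\ \longrightarrow\ V^{\otimes(N-1)}\otimes V^{\otimes(N-1)}\otimes\mathcal H\otimes\mathcal H$$
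as follows. Remove one tensor factor from each of the first two groups and apply $F_i$ to these two factors. Prepend the two output factors to the last two groups, one to each. Finally, apply $\pi$ to each of the last two groups.

The unit vector $\psi_u=e_u^{\otimes(4N-2)}$ belongs to both spaces, and $\langle\psi_u,L_i\psi_u\rangle$ is the $i$-th coordinate of $F(u)/|(1,u)|^4$. Also,
$$|L_i\psi_u|=|(\iota\otimes\iota)F_i(e\otimes e)|,\qquad|L_i^T\psi_u|=|(\iota\otimes\iota)F_i^T(e\otimes e)| .$$
Let $U_1=\sum_iL_i^TL_i$, $U_2=\sum_iL_iL_i^T$ and $\lambda=W/N$. Inequality (15) compares positive semidefinite forms, so we may take its tensor square. Together with the hypothesis, this gives
$$\langle\psi_u,U_j\psi_u\rangle\lesssim\lambda\qquad(j=1,2,\ u\in\mathcal U).\tag{16}$$

*Step 3: the Gaussian series.* Let $\tilde L_i=(U_2+\lambda I)^{-1/2}L_i(U_1+\lambda I)^{-1/2}$. Both $\sum\tilde L_i\tilde L_i^T$ and $\sum\tilde L_i^T\tilde L_i$ have norm at most $1/\lambda$. The spaces have dimension at most $(r+1)^{4N}$, so (F3) gives $\mathbb E\|\sum g_i\tilde L_i\|\lesssim\sqrt{N/\lambda}$. By (16),
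$$|\langle g,F(u)\rangle|\lesssim\lambda\,\Big\|\sum_ig_i\tilde L_i\Big\|\qquad\text{for all }u\in\mathcal U .$$
The expected maximum is therefore $\lesssim\sqrt{N\lambda}=\sqrt W$. $\square$

We use the lemma twice. The first application approximately fixes the tangent space.

**Lemma 11 (a nearly constant tangent space)**
*There are a set $\mathcal U$ of typical rows and a projection $P_0$ such that $\log(1/\mu(\mathcal U))\lesssim\omega^{10}\sqrt r$, $\operatorname{rank}P_0\lesssim\omega^{-40}\sqrt r$, and*
$$\|(I-P_0)H_u^2\|_2\lesssim\omega^{20}r^{1/4}\qquad\text{for all }u\in\mathcal U.\tag{17}$$

Proof: Apply Lemma 10 to the set of all typical rows and
$$F=\big(\bar A-A(u_1',u_1)\big)\big(\bar A-A(u_2',u_2)\big),\qquad F(u)=H_u^2 .$$
We check the four sets of unprimed arguments.

* For $\Sigma=\emptyset$, we have $N|F(u)|^2\lesssim\omega^{50}r$ by (10).
* The $u_1$-derivative in direction $h$ has entries $-\langle K_uf,h\otimes H_ug\rangle$. By (14), $\|\partial_{u_1}F\|_u^2\lesssim\omega^{100}r$.
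* The $u_2$-derivative has entries $-\langle K_uH_uf,h\otimes g\rangle$. Thus $\|\partial_{u_2}F\|_u^2\lesssim\|K_uH_u\|_2^2\lesssim\kappa^2\sqrt r$.
* The mixed derivative is the map $h_1\otimes h_2\otimes g\mapsto K_u^T\big(h_1\otimes K_u^T(h_2\otimes g)\big)$. It has norm $\lesssim\kappa^2$ and rank at most $r$. Thus $N^{-1}\|\partial_{u_1u_2}F\|_u^2\lesssim\kappa^4r/N\le r^{0.52}$.

The primed arguments are treated by transposition. Hence we may take $W\lesssim\omega^{50}r$.

By (F1), the matrices $H_u^2$ of typical rows are covered by $e^k$ balls of radius $\omega^{20}r^{1/4}$, with $k\lesssim\omega^{10}\sqrt r$. Let $\mathcal U$ correspond to a ball of largest measure, and let $H_{u_0}^2$ be its centre. Let $P_0$ be the spectral projection of $H_{u_0}$ for eigenvalues exceeding $\omega^{20}$ in absolute value. Then (10) gives the bound on its rank, and $\|(I-P_0)H_{u_0}^2\|_2\le\omega^{20}\|H_{u_0}\|_2$. The triangle inequality gives (17). $\square$

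The second application approximately fixes a substantial part of the row.

Proof: (of Theorem 3) Take $\mathcal U$ and $P_0$ from Lemma 11, and put $P_0^\perp=I-P_0$. Apply Lemma 10 to $\mathcal U$ and
$$F=P_0^\perp\big(\bar Au_1+\bar Au_2-A(u_1',u_2)u_1\big).$$
By (8), $F(u)=2P_0^\perp\bar Au$, and all derivatives in primed arguments vanish. Thus $N|F(u)|^2\lesssim\omega^{50}\sqrt r$.

The derivatives in $u_1$ and in $u_2$ both equal $P_0^\perp H_u$. We use (13) with $t=\omega^{16}$, followed by (17), (11) and (10):
$$\begin{aligned}\|P_0^\perp H_uJ_u^{1/2}\|_2^2&\lesssim\operatorname{tr}(P_tH_uP_0^\perp H_u)+\|H_uQ_t\|_2^2+t\|H_u\|_2^2\\&\lesssim\sqrt{\operatorname{rank}P_t}\;\|P_0^\perp H_u^2\|_2+t^{1/4}\sqrt r\ \lesssim\ \omega^4\sqrt r .\end{aligned}$$
Here we used $\|H_uP_0^\perp H_u\|_2=\|P_0^\perp H_u^2P_0^\perp\|_2$.

The mixed derivative in $u_1,u_2$ is $-P_0^\perp K_u^T$. By (14), it contributes $\lesssim\omega^{100}r/N\le\omega^{50}\sqrt r$. Hence we may take $W\lesssim\omega^4\sqrt r$.

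Let $\Lambda=P_0^\perp\bar A$. By (F1), there is a subset of $\mathcal U$ with $\mu$-measure at least $e^{-k}$, where $k\lesssim\omega^2\sqrt r$, on which $\Lambda u$ lies in a ball of radius $\omega$. Lemma 3(e) then gives
$$\mathbb E|\Lambda u|^2\lesssim\omega^2+(k/\sqrt r)^{1/2}\lesssim\omega .$$
On the other hand, (9) and $\operatorname{Cov}(u)\preceq I/r$ give
$$\mathbb E|\Lambda u|^2\ge\mathbb E|\bar Au|^2-\|\bar A\|^2\,\frac{\operatorname{rank}P_0}{r}\gtrsim1 .$$
Since $\omega$ is a fixed negative power of $r$, this is a contradiction. Theorem 3 follows, and with it Theorems 1 and 2. $\square$

## 7 Discussion and Conclusion

We have proved a converse to the dimension criterion for dependence that arises from excluded pairs of values. If the conditionals span $r$ dimensions, an unobserved variable with $O(r^{1/2-c})$ bits accounts exactly for the dependence. The underlying theorem on $0/1$ matrices lowers the exponent $1/2$ of Lovett's bound in the log-rank problem.

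The log-rank conjecture itself remains open. We have not computed $c$, and our choice of parameters makes it very small. The proof also gives no efficient way to find $Z$, because a stable pair is defined by a nonconvex minimization.

Lemma 10 needs only a bounded system of quadratic equations, and we applied it only to polynomials of degree at most four. A natural next question is whether higher degrees lead to the bound $r^{o(1)}$.
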